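# Missing Mass Without Mixing: Optimal Estimation from Any Stationary Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the stationary mass of the states that a Markov trajectory of length $n$ fails to visit. The best known risk bound is of order $\mathsf{T_{mix}}/n$, where $\mathsf{T_{mix}}$ is the worst-case mixing time. We show that mixing is unnecessary. Let $\mathsf T_n$ be the largest integrated autocorrelation time of a bounded function over horizons up to $n$. We construct an estimator with no tuning parameter whose mean squared error is $O(\mathsf T_n/n)$ for every stationary chain on a finite state space of any size. The chain may be periodic and non-reversible. Up to constants, $\mathsf T_n$ is at most the mixing time and at most the relaxation time, and it can stay bounded while both diverge. The rate is minimax optimal. We also prove that the missing mass itself has variance $O(\mathsf T_n/n)$.

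## 1 Introduction

How much probability lies on the symbols that a sample has not revealed? For independent data, the Good–Turing estimator answers this question with squared error of order $1/n$ on every alphabet. The same order is needed to estimate the probability of one set fixed in advance. In this sense, it costs nothing that the unseen set is random and contains no observations. This paper proves the corresponding statement for Markov chains.

Let $X^n=(X_1,\dots,X_n)$ be a Markov chain on a finite, unknown state space $\mathcal X$, with transition matrix $P$ and invariant law $\pi$, and let $X_1\sim\pi$. We discard states of mass zero and make no other assumption. The stationary missing mass and the risk of an estimator $\widehat M$ are
$$
M_\pi(X^n)=\sum_{x}\pi_x\,\mathbb I\{x\notin\{X_1,\dots,X_n\}\},\qquad
\mathsf{MSE}(\widehat M,M_\pi)=\mathbb E\big(\widehat M(X^n)-M_\pi(X^n)\big)^2 .
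$$

Existing guarantees for general chains are stated in terms of the mixing time $\mathsf{T_{mix}}=\min\{t\ge1:\max_x\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}\le1/4\}$. We use instead the *autocorrelation time*
$$
\mathsf T_n=1\vee\max_{m\le n}\ \max_{f:\mathcal X\to[-1,1]}\ \frac1m\operatorname{var}\Big(\sum_{i=1}^m f(X_i)\Big)\in[1,n]. \tag{1}
$$
By convexity, the inner maximum is attained at a $\pm1$-valued function. So $\mathsf T_n$ records only how accurately empirical frequencies estimate the masses of fixed sets.

### 1.1 Related work

The i.i.d. theory goes back to Good (1953). See McAllester and Schapire (2000) for deviation bounds and Rajaraman et al. (2017) for the minimax rate.

For Markov data, Chandra et al. (2022) studied sticky chains and proved a lower bound of order $\mathsf{T_{mix}}/n$. Pananjady, Muthukumar and Thangaraj (2024) introduced the windowed Good–Turing estimator, WingIt. Their main theorem gives risk $O((\mathsf{T_{mix}}/n)\log(1+n/\mathsf{T_{mix}}))$ for a window chosen using $\mathsf{T_{mix}}$. They asked whether the logarithm can be removed, and whether ergodicity can be dispensed with.

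The work closest to ours is that of Skorski (2026), who settled the first question. Given a bound on $\mathsf{T_{mix}}$, his estimator has risk $O(\mathsf{T_{mix}}/n)$, and he proves the same bound for $\operatorname{var}(M_\pi)$. His results also cover countable spaces and arbitrary initial laws. His proofs use couplings from worst-case states. Windowed estimators for other functionals of mixing processes appear in Nakul et al. (2025, 2026).

Weaker measures of dependence have been studied in other contexts. Chatterjee (2023) defined a relaxation time for non-reversible chains and showed that it governs empirical averages of $L^2$ functions. Hermon (2023) related the relaxation time of a reversible chain to stationary hitting times of large sets. Our Lemma 1 is in a similar spirit. Our Lemma 3 belongs to the line of exponential approximations for hitting times developed by Aldous and Brown (1992) for reversible chains.

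### 1.2 Contributions and organization

- Section 2 shows that $\mathsf T_n$ is dominated by the usual dependence parameters and can be arbitrarily smaller than the mixing and relaxation times.
- Section 3 defines a multiscale hold-out estimator. It takes only $X^n$ as input and runs in time $O(n\log n)$.
- Theorem 1 in Section 4 bounds its risk by $C\,\mathsf T_n/n$ for every stationary chain. This strengthens the stationary finite-state risk bounds of Pananjady et al. and Skorski, and answers the question about ergodicity. Proposition 2 gives matching lower bounds.
- Theorem 2 gives the same improvement for the variance of the missing mass.

The proofs are in Section 5, and three technical lemmas are proved in Appendix A.

**Notation.** Inner products and norms $\|\cdot\|_p$ of functions on $\mathcal X$ are taken with respect to $\pi$. We write $\bar f=f-\pi(f)$, and $\mathbf 1_S$ for the indicator of $S$. The adjoint $P^*$ is the time-reversed chain, which has the same $\mathsf T_n$. Under $\mathbb P_z$ the chain starts from $X_0=z$, and $\tau_S=\min\{t\ge0:X_t\in S\}$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ refer to universal constants.

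## 2 From mixing to averaging: How large is $\mathsf T_n$?

Let $\gamma=\min\{\|(I-P)f\|_2:\pi(f)=0,\ \|f\|_2=1\}$ be Chatterjee's spectral gap. For reversible chains it is the usual gap $1-\lambda_2$. Let
$$\alpha(t)=\max_{A,B}|\mathbb P(X_1\in A,X_{1+t}\in B)-\pi(A)\pi(B)|.$$

**Proposition 1.** *We have $\mathsf T_n\le\min\{8\,\mathsf{T_{mix}},\ 4/\gamma,\ 1+8\sum_{t=1}^{n-1}\alpha(t)\}$.*

*Proof.* For $\|f\|_\infty\le1$, put $r_t=\langle f,P^t\bar f\rangle$. The variance in (1) equals $2\sum_{j=1}^m\sum_{t=0}^{j-1}r_t-mr_0$. The first and third bounds follow from the standard estimates $|r_t|\le2\cdot2^{-\lfloor t/\mathsf{T_{mix}}\rfloor}$ and $|r_t|\le4\alpha(t)$. For the second, write $\bar f=(I-P)u$ with $\|u\|_2\le1/\gamma$. Then $\sum_{t<j}r_t=\langle f,u-P^ju\rangle\le2/\gamma$. ∎

**Expanders and periodic chains.** Simple random walk on a bounded-degree expander has a gap bounded away from zero, so $\mathsf T_n$ is bounded. Its mixing time is at least of order $\log|\mathcal X|$, and is infinite if the graph is bipartite. A bound in terms of $\mathsf{T_{mix}}$ therefore depends on the alphabet size or says nothing.

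**A rare trap.** Fix $L\ge2$, a state $\star$, and a law $\mu$ with $\mu_\star=L^{-2}$. The chain draws its next state from $\mu$, except that at $\star$ it instead stays put with probability $1-1/L$. Then
$$Pf=\mu(f)+(1-1/L)\big(f(\star)-\mu(f)\big)\mathbf 1_\star .$$
So $\bar{\mathbf 1}_\star$ is an eigenfunction with eigenvalue $\lambda=(1-L^{-1})(1-L^{-2})$, and both $\mathsf{T_{mix}}$ and $1/\gamma$ are at least of order $L$. On the other hand, $\pi_\star\le1/L$ gives $|r_t|\le4\lambda^{t-1}/L$ for $t\ge1$. Hence $\mathsf T_n\le9$, even when $L\gg n$.

In both examples, Theorem 1 will give the i.i.d. rate $1/n$.

## 3 Methodology: A multiscale hold-out estimator

### 3.1 A first step: Holding out at one scale

Fix an integer $m\le n/4$ and put $K=\lfloor n/m\rfloor-3$. We hold out the first $3m$ observations and divide the next $Km$ into $K$ consecutive *training blocks* of length $m$. Let $N_m(x)$ be the number of training blocks that contain $x$. Let $w_m$ be the mass function of a sum of three independent uniform variables on $\{1,\dots,m\}$. For a score $c:\{0,\dots,K\}\to\mathbb R$, define
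$$
\widehat\Theta(m,c)=\sum_{i=1}^{3m}w_m(i)\,c\big(N_m(X_i)\big). \tag{2}
$$
The weights average over the distance between the held-out and training data. This averaging takes the place of mixing.

To choose $c$, imagine a state that is absent from each stretch of $t$ steps with probability $\rho^t$, independently across blocks. Put $q=\rho^m$, $v=1/q-1$ and $s=n/m-K\in[3,4)$. Then
$$
\mathbb E\,c\big(\mathrm{Bin}(K,1-q)\big)=q^K\sum_r\binom Kr c(r)v^r,\qquad \rho^n=q^K(1+v)^{-s}. \tag{3}
$$
Matching coefficients up to $v^2$ is an extrapolation in the manner of Good and Toulmin (1956), and it leaves a bias of order $K^{-3}$. But a large $K$ leaves few held-out points. We resolve this conflict by estimating only the *differences* between successive scales, as in multilevel Monte Carlo (Giles, 2008).

### 3.2 Telescoping across scales

For $n<12$, we output zero. Otherwise let $J=\lfloor\log_2(n/6)\rfloor$, and for $0\le j\le J$ set
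$$
m_j=2^{J-j},\quad K_j=\lfloor n/m_j\rfloor-3,\quad s_j=n/m_j-K_j,\quad Q_j(v)=1-s_jv+\tfrac12s_j(s_j+1)v^2 .
$$
Note that $3\le K_0\le8$ and $K_j-2K_{j-1}\in\{3,4\}$. Define the polynomials
$$
D_0=Q_0,\qquad D_j(v)=Q_j(v)-(1+v)^{K_j-2K_{j-1}}Q_{j-1}(2v+v^2)\quad(j\ge1).
$$
Let $c_j(r)$ be the coefficient of $v^r$ in $D_j$, divided by $\binom{K_j}r$. Our estimator is
$$
\widehat M_{\mathsf{MS}}=\text{the projection onto }[0,1]\text{ of }\ \sum_{j=0}^J\widehat\Theta(m_j,c_j). \tag{4}
$$
Each scale takes one pass through the data with a dictionary, so the total time is $O(n\log n)$.

We need two properties of the scores:
$$
\|c_j\|_\infty\lesssim K_j^{-3},\qquad
\Big|\sum_{j=0}^J\mathbb E\,c_j\big(\mathrm{Bin}(K_j,1-\rho^{m_j})\big)-\rho^n\Big|\le\frac{10}{\binom{n-3}3}\quad\text{for all }\rho\in[0,1]. \tag{5}
$$

For the first, note that $D_j$ has degree at most $8$ and bounded coefficients. This settles $j=0$. For $j\ge1$, both terms of $D_j$ agree with $(1+v)^{-s_j}$ up to order $v^2$, because $K_j-2K_{j-1}-2s_{j-1}=-s_j$. So $c_j$ is supported on $3\le r\le8$, where $\binom{K_j}r\ge(K_j/8)^3$.

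For the second, we may assume $\rho>0$ by continuity. Put $q_j=\rho^{m_j}$ and $v_j=1/q_j-1$. Since $q_{j-1}=q_j^2$ and $v_{j-1}=2v_j+v_j^2$, Eq. (3) shows that the sum telescopes to $\rho^{n-3}Q_J(v_J)$. By Taylor's theorem, this differs from $\rho^{n-3}(1+v_J)^{-3}=\rho^n$ by at most $10\rho^{n-3}v_J^3$. Finally, $\binom{n-3}3\rho^{n-3}v_J^3$ is a binomial probability, hence at most one.

## 4 Theoretical results

### 4.1 Risk of the multiscale estimator

**Theorem 1.** *There is a universal constant $C$ such that, for every $n$ and every stationary Markov chain on a finite state space,*
$$
\mathsf{MSE}(\widehat M_{\mathsf{MS}},M_\pi)\le C\,\frac{\mathsf T_n}n .
$$

By Proposition 1, one estimator therefore satisfies
$$
\mathsf{MSE}(\widehat M_{\mathsf{MS}},M_\pi)\lesssim\frac1n\min\Big\{\mathsf{T_{mix}},\ \frac1\gamma,\ 1+\sum_{t=1}^{n-1}\alpha(t)\Big\}.
$$
The first term recovers the rate of Skorski (2026). The second is finite for every irreducible chain, and it carries no factor $\log(1/\min_x\pi_x)$.

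The rate is optimal in the worst case and also locally. For the local statement, let
$$\mathsf V(P)=\max_{\|f\|_\infty\le1}\lim_{m\to\infty}\frac1m\operatorname{var}\Big(\sum_{i\le m}f(X_i)\Big).$$
To *split* a set $A$ into $N$ copies means to attach an independent uniform label from $\{1,\dots,N\}$ to each visit to $A$. By the law of total variance, splitting raises $\mathsf T_n$ by at most one.

**Proposition 2.**

*(a) For $1\le T\le n$, every estimator has risk $\gtrsim T/n$ on some chain with $\mathsf T_n\le T$.*

*(b) Let $P$ be irreducible with $\mathsf V(P)>0$. There are a set $A$ and transition matrices $P_n\to P$ with the following property. For all large $n$, every estimator has risk $\gtrsim\mathsf V(P)/n$ on one of the two chains obtained from $P$ and $P_n$ by splitting $A$ into $n^2$ copies.*

Thus the minimax risk over $\{\mathsf T_n\le T\}$ is of order $T/n$. Part (a) uses sticky chains, as do Chandra et al. (2022), and is included for completeness. For reversible $P$, the spectral theorem gives $\mathsf T_n\le1+\mathsf V(P)$. So part (b) gives a lower bound of order $\mathsf T_n(P)/n$ around every irreducible reversible chain with $\mathsf V(P)\ge1$.

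### 4.2 Variance of the missing mass

**Theorem 2.** *For every stationary Markov chain on a finite state space and every $f:\mathcal X\to[-1,1]$,*
$$
\operatorname{var}\Big(\sum_x\pi_xf(x)\,\mathbb I\{x\notin\{X_1,\dots,X_n\}\}\Big)\le C\,\frac{\mathsf T_n}n .
$$
*In particular, $\operatorname{var}(M_\pi(X^n))\le C\,\mathsf T_n/n$.*

Coupling with independent blocks is unavailable here. On a large enough expander, the law of $(X_1,X_n)$ is nearly singular with respect to $\pi\otimes\pi$. We use instead the fact that second moments involve only two states at a time. The key step, Lemma 2, shows that $\mathsf T_n$ controls how much the chance of hitting a typical state depends on the starting point.

## 5 Proofs

### 5.1 Preliminary notation and estimates

Fix an integer *horizon* $k\ge12$ and put $\theta=1-1/k$. Define
$$
R=\sum_{t\ge0}\theta^tP^t,\qquad G_x=R(x,x),\qquad Z(z,x)=R(z,x)-k\pi_x ,
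$$
so that $Zf=R\bar f$. For a nonempty set $S$, let $H_S(z)=\mathbb E_z\theta^{\tau_S}$, and let $H_S^*$ be the same function for $P^*$. The strong Markov property gives $R(z,x)=H_x(z)G_x$. Averaging over $z\sim\pi$ gives $k\pi_x=\pi(H_x)G_x$. Hence
$$
\frac{\pi_x}{G_x}\le\frac1k,\qquad \eta(z,x):=H_x(z)-\pi(H_x)=\frac{Z(z,x)}{G_x}\in[-1,1]. \tag{6}
$$
We also set
$$
b_S=1-\pi(H_S),\quad \Lambda_S=\frac1{b_S}-1,\quad \rho_S=\Big(1+\frac{\Lambda_S}k\Big)^{-1},\quad \sigma_S^2=\operatorname{var}_\pi(H_S)+\operatorname{var}_\pi(H_S^*),
$$
with $\Lambda_{\mathcal X}=\infty$ and $\rho_{\mathcal X}=0$. Finally, let $h_{S,t}(z)=\mathbb P_z(\tau_S\ge t)$. Then $p_S(t)=\pi(h_{S,t})$ is the probability that $t$ consecutive observations avoid $S$.

The following lemmas are proved in Appendix A. Each applies equally to $P^*$.

**Lemma 1.** *For every $f$, we have $\|Zf\|_1\lesssim\mathsf T_k\|f\|_\infty$.*

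**Lemma 2.** *We have $\sum_x\|Z\mathbf 1_x\|_2^2/G_x\lesssim\mathsf T_k$.*

**Lemma 3.** *For every nonempty set $S$:*

*(a) $\|h_{S,k}-\rho_S^k\|_2\lesssim\sigma_S$;*

*(b) $|p_S(k)-\rho_S^k|\lesssim\sigma_S^2$;*

*(c) $|p_S(t)-\rho_S^t|\lesssim(k/t)\,\sigma_S$ for $2\le t\le k$.*

Lemma 2 and (6) give
$$
\sum_{z,x}\pi_z\pi_x\,\eta(z,x)^2\le\sum_x\pi_x\sigma_x^2\lesssim\frac{\mathsf T_k}k. \tag{7}
$$
For $x\ne y$, put $F=H_y(x)$ and $F'=H_x(y)$. Then
$$
H_{\{x,y\}}=\frac{(1-F)H_x+(1-F')H_y}{1-FF'} . \tag{8}
$$
Indeed, both sides equal one on $\{x,y\}$ and satisfy $H=\theta PH$ elsewhere, and this system has a unique solution. Both coefficients in (8) lie in $[0,1]$, and the same holds for $P^*$. Therefore
$$
\sigma_{\{x,y\}}^2\le2\sigma_x^2+2\sigma_y^2. \tag{9}
$$

### 5.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in Section 5.3. We may assume $n\ge12$. Write $T=\mathsf T_n$, and let $\rho_x$ be defined at horizon $n$.

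**Proposition 3.** *Let $m\le n/4$, $K=\lfloor n/m\rfloor-3$ and $\|c\|_\infty\le1$. Put $\Theta(m,c)=\sum_x\pi_x\,\mathbb E\,c(\mathrm{Bin}(K,1-\rho_x^m))$. Then*
$$\mathbb E\big(\widehat\Theta(m,c)-\Theta(m,c)\big)^2\lesssim K^4\,T/n .$$

Assume this for now. By linearity in $c$, Minkowski's inequality and (5), the $L^2$ distance between $\sum_j\widehat\Theta(m_j,c_j)$ and $\sum_x\pi_x\rho_x^n$ is at most
$$
C\sum_jK_j^{-3}K_j^2\sqrt{T/n}+Cn^{-3}\lesssim\sqrt{T/n},
$$
since $K_j\ge2^j$. Lemma 3(b) and (7) give $|\sum_x\pi_x\rho_x^n-\mathbb EM_\pi|\lesssim T/n\le\sqrt{T/n}$. Theorem 2 gives $\operatorname{var}(M_\pi)\lesssim T/n$. Projection onto $[0,1]$ cannot increase the error, so Theorem 1 follows.

We now prove Proposition 3. Since $n/m\le5K$, the claim is trivial for $m<12$, so let $m\ge12$. Define the random function $f=c\circ N_m$ and the number
$$\Theta_0=\sum_x\pi_x\,\mathbb E\,c\big(\mathrm{Bin}(K,1-p_x(m))\big).$$
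We bound the three terms in
$$\widehat\Theta-\Theta=\big(\widehat\Theta-\pi(f)\big)+\big(\pi(f)-\Theta_0\big)+\big(\Theta_0-\Theta\big).$$

#### 5.2.1 The hold-out error

Here we use horizon $k=m$. Let $A_m=\frac1m\sum_{t=0}^{m-1}P^t$. The identity $mA_m(I-\theta P)=I-P^m+PA_m$ gives
$$
\|A_m\bar g\|_p\le\frac3m\|Zg\|_p\qquad(p=1,2) \tag{10}
$$
for every $g$, and likewise for $P^*$.

Let $V$ be a sum of two independent uniform variables on $\{1,\dots,m\}$, independent of the chain. Let $\widehat\pi$ be the empirical law of the segment $X_{V+1},\dots,X_{V+m}$. Put $\Delta=\widehat\pi-\pi$ and $Y=X_{V+m}$. This segment is stationary and independent of $V$. Given the segment, the training data form a Markov chain in which $X_{3m+t}$ has law $A_m^2P^t(Y,\cdot)$.

Since $\widehat\Theta=\mathbb E[\widehat\pi(f)\mid X^n]$, Jensen's inequality gives
$$
\mathbb E\big(\widehat\Theta-\pi(f)\big)^2\le\sum_{x,y}\mathbb E\big[\Delta_x\Delta_y\Psi_{xy}(Y)\big],\qquad \Psi_{xy}(z)=\mathbb E[f(x)f(y)\mid Y=z]. \tag{11}
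$$
Replacing $\Psi_{xy}$ by $\pi(\Psi_{xy})$ amounts to making $f$ independent of the segment. After this replacement, the sum is at most $T/m$ by (1). It remains to bound the cost of the replacement.

Let $F_t$ be the value of $f(x)f(y)$ computed from only the training observations at times $3m+t$ and later. Then $F_1=f(x)f(y)$ and $F_{Km+1}=c(0)^2$. The difference $F_t-F_{t+1}$ has absolute value at most $2$. It vanishes unless $X_{3m+t}$ belongs to $\{x,y\}$ and does not occur again in its block.

Let $r(t)$ be the number of later positions in that block, and let $\varepsilon_x(r)=\mathbb P_x(X_1,\dots,X_r\ne x)$. Condition each difference on $X_{3m+t}$ and sum over $t$. This yields
$$
|\Psi_{xy}-\pi(\Psi_{xy})|\le2(\Gamma_x+\Gamma_y),\qquad \Gamma_x:=\sum_{t=1}^{Km}\varepsilon_x(r(t))\,\big|P^tA_m^2\bar{\mathbf 1}_x\big| .
$$
We have $\sum_y|\Delta_y|\le2$ and $\mathbb E[\widehat\pi_x\mid Y]=\pi_x+A_m^*\bar{\mathbf 1}_x(Y)$. The cost of the replacement is therefore at most
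$$
8\sum_x\mathbb E\big[(\widehat\pi_x+\pi_x)\Gamma_x(Y)\big]\le16\sum_x\pi_x\|\Gamma_x\|_1+8\sum_x\|A_m^*\bar{\mathbf 1}_x\|_2\,\|\Gamma_x\|_2 . \tag{12}
$$

Decomposing at the last visit to $x$ gives $\sum_{t=0}^rP^t(x,x)\varepsilon_x(r-t)=1$ for every $r$. Hence $\sum_{r\ge0}\theta^r\varepsilon_x(r)=m/G_x$. Since $\theta^r\ge1/e$ for $r<m$, we obtain
$$
\|\Gamma_x\|_p\le\frac{eKm}{G_x}\|A_m^2\bar{\mathbf 1}_x\|_p,\qquad\|A_m\mathbf 1_x\|_\infty\le\frac{eG_x}m .
$$
Applying (10) and Lemma 1 to $g=A_m\mathbf 1_x$ gives $\|\Gamma_x\|_1\lesssim KT/m$. Applying (10) to $g=\mathbf 1_x$ gives $\|\Gamma_x\|_2\lesssim K\|Z\mathbf 1_x\|_2/G_x$. So the last sum in (12) is at most
$$
\frac{CK}m\sum_x\frac{\|Z^*\mathbf 1_x\|_2\,\|Z\mathbf 1_x\|_2}{G_x}\lesssim\frac{KT}m .
$$
Here we used Cauchy–Schwarz and Lemma 2 for $P$ and $P^*$, which have the same $G_x$. We conclude that $\mathbb E(\widehat\Theta-\pi(f))^2\lesssim KT/m\lesssim K^2T/n$.

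#### 5.2.2 Fluctuations of the training data

We keep horizon $m$. Fix $x,y$ and put $\sigma^2=\sigma_x^2+\sigma_y^2$. Let $\xi_l\in\{0,1\}^2$ record which of $x,y$ occur in training block $l$, and let $Y_l$ be the first state of that block. Write $\mathbb E_0$ for expectation when the blocks are independent stationary segments.

Each function $\chi_a(z)=\mathbb P(\xi_l=a\mid Y_l=z)$ is a signed sum of some of $1$, $h_{x,m}$, $h_{y,m}$ and $h_{\{x,y\},m}$. By Lemma 3(a) and (9), $\|\bar\chi_a\|_2\lesssim\sigma$.

Let $\psi$ be a function of $\xi_1,\dots,\xi_l$ with $|\psi|\le1$. Replace $\xi_l,\xi_{l-1},\dots,\xi_1$, in that order, by independent copies. The Markov property gives
$$
\big|\mathbb E[\psi\mid Y_1]-\mathbb E_0\psi\big|\le\sum_{i\le l}\sum_a\mathbb E\big[|\bar\chi_a(Y_i)|\ \big|\ Y_1\big],
$$
and the right side has $L^2$ norm $O(l\sigma)$. Apply this to the reversed chain and condition one step further. It follows that $\mathbb E[\psi\mid Y_{l+1}]$ has standard deviation $O(l\sigma)$.

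Now make the same replacements in the unconditional expectation of a function of $\xi_1,\dots,\xi_K$ bounded by one. Replacing $\xi_{l+1}$ changes the expectation by
$$
\sum_a\operatorname{cov}\big(\mathbb E[\psi_a\mid Y_{l+1}],\ \chi_a(Y_{l+1})\big)
$$
for certain functions $\psi_a(\xi_1,\dots,\xi_l)$ bounded by one. This is $O(l\sigma^2)$, so the total change is $O(K^2\sigma^2)$.

Apply this to $(f(x)-\Theta_0)(f(y)-\Theta_0)/4$ and sum against $\pi_x\pi_y$. Since $\mathbb E_0\pi(f)=\Theta_0$, Eq. (7) gives
$$
\mathbb E\big(\pi(f)-\Theta_0\big)^2\le\operatorname{var}_0\big(\pi(f)\big)+CK^2T/m .
$$
With all blocks but one fixed, $\pi(f)$ equals a constant plus $\sum_x\pi_xg(x)\mathbb I\{x\text{ is absent from that block}\}$, where $|g|\le2$. By Theorem 2, its conditional variance under $\mathbb E_0$ is $O(T/m)$. The Efron–Stein inequality bounds $\operatorname{var}_0(\pi(f))$ by the sum of the $K$ expected conditional variances. Therefore $\mathbb E(\pi(f)-\Theta_0)^2\lesssim K^2T/m\lesssim K^3T/n$.

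#### 5.2.3 The deterministic error

Couple the two binomial laws trial by trial, then use Lemma 3(c) and (7) at horizon $n$:
$$
|\Theta_0-\Theta|\le2K\sum_x\pi_x|p_x(m)-\rho_x^m|\lesssim K^2\sum_x\pi_x\sigma_x\lesssim K^2\sqrt{T/n}.
$$
The three bounds prove Proposition 3, and hence Theorem 1. ∎

### 5.3 Proof of Theorem 2

We may assume $n\ge12$ and $|\mathcal X|\ge2$. Take horizon $k=n$. For $\Lambda\ge0$,
$$0\le(1+\Lambda/n)^{-n}-e^{-\Lambda}\le(1+\Lambda/n)^{-n}\frac{\Lambda^2}{2n}\le\frac1{n-1}.$$
Fix $x,y$, possibly equal, and let $S=\{x,y\}$. By Lemma 3(b) and (9), the covariance of the indicators that $x$ and $y$ are missing is
$$
p_S(n)-p_x(n)p_y(n)=e^{-\Lambda_S}-e^{-\Lambda_x-\Lambda_y}+O(\sigma_x^2+\sigma_y^2+1/n). \tag{13}
$$
Put
$$s=\frac{\eta(x,y)}{b_y},\qquad s'=\frac{\eta(y,x)}{b_x},\qquad \ell=\Lambda_xs+\Lambda_ys',\qquad \kappa=|\eta(x,y)|+|\eta(y,x)|.$$
We claim that
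$$
\big|e^{-\Lambda_S}-e^{-\Lambda_x-\Lambda_y}(1+\ell)\big|\lesssim\kappa^2. \tag{14}
$$
Let $b=b_x\wedge b_y$. Then $|\ell|\le\kappa/b^2$, and both $\Lambda_S$ and $\Lambda_x+\Lambda_y$ are at least $1/b-1$.

If $\kappa\ge b/2$, the left side of (14) is at most $e^{1-1/b}(2+\kappa/b^2)\le10e^{1-1/b}b^{-3}\kappa^2\lesssim\kappa^2$. This case includes $x=y$, since $\eta(x,x)=b_x$.

If $\kappa<b/2$, then $|s|,|s'|\le1/2$. In (8) we have $1-F=b_y(1-s)$ and $1-F'=b_x(1-s')$. Taking means there gives $(1-FF')b_S=b_xb_y(1-ss')$, and
$$
\Lambda_S=\frac{\Lambda_x(1-s)+\Lambda_y(1-s')}{1-ss'}=\Lambda_x+\Lambda_y-\ell+O(\kappa^2/b^3).
$$
Taylor's theorem for $e^{-t}$ on $[1/b-1,\infty)$ now bounds the left side of (14) by $Ce^{-1/b}b^{-4}\kappa^2\lesssim\kappa^2$. This proves the claim.

Multiply (13) by $\pi_x\pi_yf(x)f(y)$ and sum over $x,y$. By (7), the errors in (13) and (14) contribute $O(\mathsf T_n/n)$. The functions
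$$g_1(x)=f(x)\Lambda_xe^{-\Lambda_x},\qquad g_2(y)=f(y)(1+\Lambda_y)e^{-\Lambda_y}$$
are bounded by one. The terms involving $\ell$ contribute
$$
2\sum_{x,y}\pi_xg_1(x)\,Z(x,y)\,\frac{\pi_yg_2(y)}{G_y},
$$
which is $O(\mathsf T_n/n)$ by (6) and Lemma 1. ∎

### 5.4 Proof of Proposition 2

We use Le Cam's two-point method. Suppose two trajectory laws have Kullback–Leibler divergence at most $1/5$. Suppose also that under law $i\in\{0,1\}$ we have $|M_\pi-a_i|\le\delta/4$ with probability at least $3/4$, where $\delta=|a_1-a_0|$. By Pinsker's inequality, the total variation distance is at most $1/3$. So under one of the laws, $|\widehat M-a_i|\ge\delta/2$ with probability at least $1/3$. The risk under that law is at least $\delta^2/192$.

(a) Let $\pi$ give mass $1-a$ to a state $0$ and spread mass $a$ uniformly over $N$ other states. At each step the chain redraws its state from $\pi$ with probability $p=2/(T+1)$, and otherwise stays put. Then $\mathsf T_n\le(2-p)/p=T$.

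Take $\delta=\sqrt{T/n}/16$, $a_0=1/8$, $a_1=a_0+\delta$ and $N\ge4n/\delta$. The expected number of draws is at most $3n/T$, and each contributes divergence at most $10\delta^2$. The total is below $1/5$. On the event $X_1=0$, which has probability at least $3/4$, we have $|M_\pi-a|\le n/N\le\delta/4$.

(b) We use the perturbation familiar from efficiency theory for empirical averages (Penev, 1991). By convexity, some indicator $\mathbf 1_A$ has asymptotic variance $\nu^2=\mathsf V(P)/4$. Solve $u-Pu=\bar{\mathbf 1}_A$ and put $g(z,y)=u(y)-Pu(z)$. The martingale decomposition gives $\nu^2=\sum_{z,y}\pi_zP(z,y)g(z,y)^2$.

Let $P_n(z,y)=P(z,y)(1+\epsilon g(z,y))$ with $\epsilon=1/(2\nu\sqrt n)$. For large $n$ this is an irreducible transition matrix, and its invariant law $\pi'$ tends to $\pi$. Moreover,
$$
\pi'(A)-\pi(A)=\pi'\big((P_n-P)u\big)=(1+o(1))\,\epsilon\nu^2=(1+o(1))\frac{\nu}{2\sqrt n}.
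$$
The divergence between the trajectories is $n\epsilon^2\nu^2/2+o(1)=1/8+o(1)$, and the labels do not change it. With probability $1-o(1)$, every state outside $A$ is visited. In that case the missing mass of the split chain is within $1/n$ of the mass of $A$. ∎

## 6 Discussion

For a stationary Markov chain, accurate empirical frequencies of fixed sets are enough for accurate estimation of the missing mass, at the same rate.

The result has limits. Our constants are large and unoptimized, and we have not evaluated the estimator numerically. We have not shown that WingIt itself attains the rate $\mathsf T_n/n$. We also assume a stationary start. For an initial law $\mu$, a change of measure gives Theorem 1 with an extra factor $\max_x\mu_x/\pi_x$. Some dependence on the start is to be expected, since a chain started in the trap of Section 2 may never leave it during the sample.

It would be interesting to find the best dependence on the count when estimating the mass of states seen a few times, and to learn which non-Markovian processes admit a similar guarantee.

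## Appendix A: Technical lemmas

We use two classical results.

- **Grothendieck's inequality** (see Pisier, 2012). Suppose a linear operator $\mathcal L$ satisfies $\|\mathcal Lf\|_1\le a\|f\|_\infty$ for all real $f$. Then $\pi(|\mathcal L\Phi|)\le2a\max_z|\Phi(z)|$ for every $\Phi$ with values in a Euclidean space, where $\mathcal L$ acts coordinatewise.
- **Von Neumann's inequality** (von Neumann, 1951). If $W$ is a contraction on a Hilbert space and $\psi$ is a polynomial, then $\|\psi(W)\|\le\max_{|\zeta|\le1}|\psi(\zeta)|$.

### A.1 Proof of Lemma 1

Write $T=\mathsf T_k$. In this subsection and the next, $(Y_t)$ is the *restarted chain*, with transition matrix $\widetilde P(z,y)=\theta P(z,y)+(1-\theta)\pi_y$. Expectations and hitting times refer to this chain. We have $(I-\widetilde P)Zf=\bar f$ and $\pi(Zf)=0$.

Let $\|f\|_\infty\le1$. Given the restart times, the stationary chain $(Y_t)$ consists of independent stationary $P$-segments. The sum of $f$ over a segment of length $l$ has variance at most $Tl(1+4l/k)$, as one sees by cutting it into pieces of length at most $k$. The segment containing a given time has expected length at most $2k$. Hence $\operatorname{var}(\sum_{i=1}^mf(Y_i))\le9Tm$ for *every* $m$.

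Put $\widetilde A_m=\frac1m\sum_{t<m}\widetilde P^t$. By Jensen's inequality, both $\|\widetilde A_m\bar f\|_2^2$ and $\|\widetilde A_m^*\bar f\|_2^2$ are at most $9T/m$. Duality gives
$$
\|\widetilde A_m^2\bar f\|_1\le\frac{9T}m\|f\|_\infty. \tag{15}
$$
The asymptotic covariance of $f$ and $g$ is $\langle f,Zg\rangle+\langle g,Zf\rangle-\langle\bar f,\bar g\rangle$. So for $f,g$ bounded by one,
$$
|\langle f,Zg\rangle+\langle g,Zf\rangle|\le10T. \tag{16}
$$
The task is to pass from $Z+Z^*$ to $Z$. Let $L=1\vee\max_{\|f\|_\infty\le1}\|Zf\|_1$. This number is finite, and by duality it is the same for $Z^*$.

**Step 1: Hitting large sets.** We show that
$$
\mathbb E_\pi\tau_B\le24L\qquad\text{whenever }\pi(B)\ge1/2. \tag{17}
$$
The argument follows Kingman's (1962) bound for queues. Extend $(Y_t)$ to a stationary sequence indexed by $\mathbb Z$. Put $g=\frac14-\mathbf 1_B$ and $V_t=\max_{j\ge0}\sum_{i=0}^{j-1}g(Y_{t-i})$. Since $\pi(g)\le-1/4$ and $\widetilde P$ is a finite matrix with positive entries, $V_t$ has exponential tails.

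Squaring the recursion $V_1=(V_0+g(Y_1))_+$ and using stationarity gives $0\le2\mathbb E[V_0g(Y_1)]+1$. Hence $\mathbb EV_0\le4\mathbb E[V_0\bar g(Y_1)]+2$. With $u=Zg$,
$$
\mathbb E[V_0\bar g(Y_1)]=\mathbb E\big[V_0(u(Y_1)-u(Y_2))\big]=\mathbb E[(V_1-V_0)u(Y_2)]\le L .
$$
So $\mathbb EV_0\le6L$. The length of the run outside $B$ ending at time $0$ is at most $4V_0$, and it has the same law as $\tau_B$. This proves (17).

**Step 2: Tightness about the median.** Let $u=Zf$ with $\|f\|_\infty\le1$, and let $\mu$ be a median of $u$. Then $|\mu|\le2L$ and $|u-\widetilde Pu|\le2$.

For $\phi=(u-a)_+$ with $a\in\mathbb R$, Jensen's inequality gives $\phi-\widetilde P\phi\le2$. This function has mean zero, so its $L^1$ norm is at most $4$. Hence, for $s>0$, the function $g=(u-\mu)_+-(u-\mu-s)_+$ satisfies $\|g-\widetilde Pg\|_1\le8$. Taking $m=\lceil\sqrt{Ts}\rceil$ in (15),
$$
\|\bar g\|_1\le\|g-\widetilde A_m^2g\|_1+\|\widetilde A_m^2\bar g\|_1\le8(m-1)+9Ts/m\le17\sqrt{Ts}.
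$$
Since $g\ge0$ vanishes on a set of mass at least $1/2$, we have $\pi(g)\le\|\bar g\|_1$. Treating $-u$ in the same way gives
$$\pi(|u-\mu|>s)\le34\sqrt{T/s}.$$

**Step 3: Reduction to small sets.** Set $\delta=10^{-3}$ and $s=(34/\delta)^2T$. Since $\pi(u)=0$, Step 2 gives
$$
\|Zf\|_1\le2\|u-\mu\|_1\le2s+4\delta L+4\max_{\pi(E)\le\delta}|\langle\mathbf 1_E,Zf\rangle| .
$$
Bound the last inner product by $\|Z^*\mathbf 1_E\|_1$, and apply the same inequality to $Z^*$. This gives
$$
L\le10s+20\delta L+16\max_{\pi(E),\pi(E')\le\delta}|\langle\mathbf 1_E,Z\mathbf 1_{E'}\rangle|. \tag{18}
$$

**Step 4: Little cancellation on small sets.** Let $v=Z\mathbf 1_{E'}$, so that $v-\widetilde Pv\ge-\delta$. The set $B=\{v\ge-2L\}$ has mass at least $1/2$. Optional stopping gives $v(z)\ge-2L-\delta\,\mathbb E_z\tau_B$. By (17), $\langle\mathbf 1_E,Z\mathbf 1_{E'}\rangle\ge-26\delta L$.

The same holds with $E$ and $E'$ exchanged. So (16) gives $|\langle\mathbf 1_E,Z\mathbf 1_{E'}\rangle|\le10T+26\delta L$. Substituting into (18) gives $L\le10s+160T+436\delta L$, and therefore $L\lesssim T$. ∎

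### A.2 Proof of Lemma 2

Define the vector $\Phi(z)=(Z(z,x)/\sqrt{G_x})_{x\in\mathcal X}$, and let $d(z)=|\Phi(z)|^2$. Then $\pi(\Phi)=0$, and the claim is that $\pi(d)\lesssim T$.

For fixed $z$, the function $y\mapsto\Phi(y)\cdot\Phi(z)$ equals $Zf_z$, where $f_z=\eta(z,\cdot)$. By (6), $|(I-\widetilde P)Zf_z|\le2$. For any randomized stopping time $\tau$ of finite mean, optional stopping gives
$$d(z)\le2\,\mathbb E_z\tau+\mathbb E_z\Phi(Y_\tau)\cdot\Phi(z).$$
Bounding the inner product by half the sum of the squared norms, we obtain
$$
d(z)\le4\,\mathbb E_z\tau+|\mathbb E_z\Phi(Y_\tau)|^2. \tag{19}
$$

Let $\mu$ be a median of $d$. First take $\tau$ to be the hitting time of $\{d\le\mu\}$. By (17) and $L\lesssim T$, we get $\pi(d)\le C_1T+\mu$ for a universal $C_1$. If $\mu\le C_1T$, we are done. So assume $\mu>C_1T$, in which case $\pi(d)\le2\mu$.

Next let $m=\lceil\mu/8\rceil$, and take $\tau$ to be a sum of two independent uniform variables on $\{0,\dots,m-1\}$. Then (19) gives $|\widetilde A_m^2\Phi|^2\ge\mu/2$ on $\{d\ge\mu\}$. Hence
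$$\pi(|\widetilde A_m^2\Phi|)\ge\sqrt\mu/3 .$$
Write $\Phi=\Phi'+\Phi''$ with $\Phi'=\Phi\,\mathbb I\{|\Phi|\le24\sqrt\mu\}$. Then $\pi(|\Phi''|)\le\pi(d)/(24\sqrt\mu)\le\sqrt\mu/12$. Center both pieces, and apply Grothendieck's inequality with (15) to the first. This gives
$$
\frac{\sqrt\mu}3\le2\cdot\frac{9T}m\cdot24\sqrt\mu+\frac{\sqrt\mu}6 .
$$
Thus $m\lesssim T$, and $\pi(d)\le2\mu\le16m\lesssim T$. ∎

### A.3 Proof of Lemma 3

The case $S=\mathcal X$ is trivial. Fix $S\ne\mathcal X$ and drop the subscript. Let $W=\operatorname{diag}(\mathbf 1_{S^c})P$. Both $W$ and $W^*$ are nonnegative contractions on every $L^p(\pi)$. We have $h_t=W^t1$, and we put $h_t^\dagger=(W^*)^t1$. Both decrease in $t$.

Let $\beta(\zeta)=(1-\theta)\zeta/(1-\theta\zeta)$, so that $\beta(\rho)=b$. Define the contraction
$$U=\beta(W)=(1-\theta)\sum_{t\ge1}\theta^{t-1}W^t.$$
Then $U1=1-H$ and $U^*1=P^*(1-H^*)$. So $(U-b)1$ and $(U^*-b)1$ have mean zero and $L^2$ norm at most $\sigma$.

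**Step 1: Bounds for $b$ not too small.** For a polynomial $\psi$, define the polynomial
$$
\mathcal D\psi(\zeta)=\frac{\psi(\zeta)-\psi(\rho)}{\beta(\zeta)-b}=\frac\rho b\,(1-\theta\zeta)\,\frac{\psi(\zeta)-\psi(\rho)}{\zeta-\rho}.
$$
On the circle $|\zeta|=1+1/k$ we have $|\zeta-\rho|\ge1-\theta\rho$, and hence $|1-\theta\zeta|\le2|\zeta-\rho|$. By the maximum principle, $\mathcal D$ increases the supremum norm on the enclosed disc by a factor of at most $4/b$.

Take $\psi(\zeta)=\zeta^t$ with $t\le k$. Its supremum norm on that disc is at most $e$, and
$$
W^t-\rho^t=\mathcal D\psi(W)(U-b)=\mathcal D\psi(\rho)\,(U-b)+(U-b)\,\mathcal D^2\psi(W)\,(U-b).
$$
Von Neumann's inequality and $\langle1,(U-b)1\rangle=0$ give, for $t\le k$,
$$
\|h_t-\rho^t\|_2+\|h_t^\dagger-\rho^t\|_2\lesssim\sigma/b,\qquad|p(t)-\rho^t|\lesssim\sigma^2/b^2. \tag{20}
$$

**Step 2: Pointwise domination, and part (c).** Let $N$ be a sum of $j$ independent geometric variables on $\{1,2,\dots\}$ with mean $k$. Then $U^j1=\mathbb Eh_N$ and $b^j=\mathbb E\rho^N$. For $j\le t\le k$,
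$$\mathbb P(N\le t)\ge\binom tjk^{-j}\theta^{t-j}\ge e^{-1}\big(t/(jk)\big)^j.$$
By monotonicity in $t$,
$$
h_t\le e(jk/t)^j\,U^j1,\qquad \rho^t\le e(jk/t)^j\,b^j, \tag{21}
$$
and similarly for $h_t^\dagger$ with $U^*$.

Take $j=2$. Since $\langle1,U^21\rangle\le b^2+\sigma^2$, Eqs. (20) and (21) give
$$
|p(t)-\rho^t|\lesssim\min\big\{1,\ \sigma^2/b^2,\ (k/t)^2(b^2+\sigma^2)\big\}.
$$
If $b\le\sigma$, take the geometric mean of the first and third bounds. Otherwise take the geometric mean of the second and third. This proves (c).

**Step 3: Parts (a) and (b).** Let $t=\lfloor k/3\rfloor\ge4$ and $r=\rho^t$. Use (21) with $j=4$, together with $\|U^41-b^4\|_2\le4\sigma$. We obtain a number $\delta=Cb^4$ and a function $v\ge0$ such that
$$r\le\delta,\qquad h_t\le\delta+v,\qquad\|v\|_2\lesssim\sigma .$$
Put $g=|h_t-r|\wedge\delta$. Then $|h_t-r|\le g+v$, and $\|g\|_2\lesssim\sigma/b$ by (20). For $l\ge t$, Cauchy–Schwarz gives $(W^lg)^2\le h_l\,W^l(g^2)\le(\delta+v)W^l(g^2)$. Integrating,
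$$
\|W^lg\|_2^2\le\delta\|g\|_2^2+\delta\|v\|_2\|g\|_2\lesssim b^2\sigma^2. \tag{22}
$$
Define $g^\dagger$ and $v^\dagger$ from $h_t^\dagger$ in the same way. They satisfy the same bounds with $W^*$.

For (a), write
$$h_k-\rho^k=W^{k-t}(h_t-r)+r\,(h_{k-t}-\rho^{k-t}).$$
By (20) and (22), its norm is $O(b\sigma+\sigma+b^3\sigma)=O(\sigma)$.

For (b), put $l=k-2t\ge t$ and
$$
\mathcal I=\langle h_t^\dagger-r,\ W^l(h_t-r)\rangle=p(k)-2r\,p(t+l)+r^2p(l).
$$
The right side vanishes if each $p(i)$ is replaced by $\rho^i$. So (20) and $r\lesssim b^4$ give $p(k)-\rho^k=\mathcal I+O(\sigma^2)$. Finally, (22) gives
$$
|\mathcal I|\le\|g^\dagger+v^\dagger\|_2\,\|W^lg\|_2+\|(W^*)^lg^\dagger\|_2\,\|v\|_2+\|v^\dagger\|_2\,\|v\|_2\lesssim\sigma^2 .
$$
This proves (b). ∎
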